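\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Pb}{\bar{P}_K}
\newcommand{\qh}{\hat{q}}
\newcommand{\Dp}{D_{\psi}}
\newcommand{\Hel}{D_{\mathrm{H}}^2}
\newcommand{\DReg}{\textnormal{D-Reg}_K}
\newcommand{\sumk}{\sum_{k=1}^K}
\newcommand{\sumh}{\sum_{h=1}^H}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Simple Proof of Near-Optimal Dynamic Regret\\ for Adversarial Linear Mixture MDPs}
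\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit dynamic regret in episodic linear mixture MDPs with an unknown transition, adversarial rewards and full-information feedback. Li, Zhao and Zhou (2024) showed that $\Ot(d\sqrt{H^3K}+\sqrt{HK(H+\Pb)})$ is attainable without knowing the non-stationarity measure $\Pb$, for dimension $d$, horizon $H$ and $K$ episodes. Their proof rests on variance-aware regression of optimistic value functions. We give a short proof that needs neither value functions nor variance estimates. We keep their two-layer optimization over occupancy measures and take the confidence sets to be likelihood level sets. A linearization of the Hellinger distance then shows that the occupancy measures themselves are learned, with total $\ell_1$ error $\Ot(d\sqrt{H^3K})$. The proof quotes only four textbook facts. It also removes the condition $d\ge H$ and the lower-order terms of the original analysis.
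\end{abstract}

\section{Introduction}

In reinforcement learning with adversarial rewards, a learner acts repeatedly in a Markov decision process (MDP) whose dynamics are fixed and whose rewards change arbitrarily between episodes. Linear mixture MDPs \citep{ayoub} model large problems of this kind by making the transition linear in an unknown $d$-dimensional parameter. Since no single policy need be good throughout, the learner's policies $\pi_1,\dots,\pi_K$ are compared with an arbitrary sequence $\pi^c_1,\dots,\pi^c_K$ through the \emph{dynamic regret}
\[
\DReg(\pi^c_{1:K})=\sumk\Big(V_{k,1}^{\pi^c_k}(s_{k,1})-V_{k,1}^{\pi_k}(s_{k,1})\Big),
\]
where $V^{\pi}_{k,1}(s_{k,1})$ is the expected total reward of $\pi$ in episode $k$.

The main theorem of \citet{source} gives a learner that, with high probability, attains
\begin{equation}\label{eq:rate}
\DReg(\pi^c_{1:K})\le\Ot\Big(d\sqrt{H^3K}+\sqrt{HK(H+\Pb)}\Big).
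\end{equation}
Here $\Pb$ is the path length of the comparator's occupancy measures, which the learner does not know. The same paper gives a matching lower bound. The difficult part of \eqref{eq:rate} is the first term, which they obtain from the variance-aware machinery of \citet{zhou} and \citet{he}.

In this work, we prove \eqref{eq:rate} without that machinery. Our main observation is that, inside a confidence set, the squared Hellinger distance to the true transition dominates the square of a linear function of the parameter, and the two agree up to a constant at the farthest point. For nested confidence sets, one use of the elliptical potential lemma then bounds the sum of all Hellinger errors. Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[t]
\centering\small
\caption{How the two proofs handle the unknown transition. Both also use mirror descent, Hedge and the elliptical potential lemma.}
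\label{tab:comparison}
\vspace{1mm}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lp{6.2cm}p{4.6cm}}
\toprule
 & \textbf{\citet{source}} & \textbf{This work}\\
\midrule
Estimator & optimistic values, two regressions, variance estimates, three radii & one likelihood, one threshold\\
Imported results & Bernstein-type confidence lemma \citep{zhou}, total variance lemma \citep{jin}, bound on estimated variances \citep{he} & Ville's inequality\\
Range of \eqref{eq:rate} & $d\ge H$, up to lower-order terms & all $d$, $H$ and $K$\\
\bottomrule
\end{tabular}
\end{table}

Our learner differs from the \textsf{OOPE} algorithm of \citet{source} in two places: it uses likelihood-based confidence sets, and it shifts the occupancy measures instead of clipping them. The model, the feedback and the information given to the learner are the same. For readers interested in the regression-based confidence sets of \textsf{OOPE} specifically, Appendix~\ref{app:original} recovers their guarantee by a separate short argument. The proof of \eqref{eq:rate} does not use that appendix.

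\textbf{Organization.}~~Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes the model. The algorithm is in Section~\ref{sec:algorithm}, its guarantee in Section~\ref{sec:guarantees}, and closing remarks in Section~\ref{sec:conclusion}. Appendices~\ref{app:one}--\ref{app:thm} contain the complete proof.

\textbf{Notations.}~~Let $[n]=\{1,\dots,n\}$ and $\norm{x}_\Lambda^2=x^\top\Lambda x$. Products, quotients, roots, exponentials and logarithms of vectors are entrywise, as is the addition of a scalar. For distributions $\nu,\nu'$, the squared Hellinger distance is
\[
\Hel(\nu',\nu)=\norm{\sqrt{\nu'}-\sqrt{\nu}}_2^2=2-2\inner{\sqrt{\nu'}}{\sqrt{\nu}}\in[0,2].
\]
As in \citet{source}, $\Ot$ suppresses logarithms of all parameters, including the numbers of states and actions.

\section{Related Work}\label{sec:related}

Our proof draws on two lines of research.

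\textbf{Adversarial MDPs.}~~Mirror descent over occupancy measures is due to \citet{zimin}, and \citet{rosenberg} combined it with confidence sets. \citet{zhao} obtained dynamic regret bounds for a known transition, using the two-layer structure of \citet{ader}. For linear mixture MDPs, \citet{li23} reached the optimal dependence on $K$ when the non-stationarity is known. \citet{li24a} removed this knowledge at a cost polynomial in the number of states. \citet{source} removed that cost through a conversion to value functions, first used by \citet{ji}. Recent progress on adversarial MDPs \citep{litsuchiya,schlisselberg} concerns static regret, and we know of no later proof of \eqref{eq:rate}. Our optimization layer follows these works. The shifted entropy in it is a known relative of fixed share \citep{herbster}; see \citet{sisalem} for its use in dynamic regret.

\textbf{Likelihood-based Model Learning.}~~Controlling the Hellinger distance through the square root of the likelihood ratio is classical \citep{zhang06} and common in reinforcement learning \citep{flambe,omle}. We make this control uniform in the parameter by the shrinking argument that \citet{blum} gave for universal portfolios. Closest to our estimation step is \citet{wang}, who showed that likelihood confidence sets give sharp horizon dependence without variance estimation. They treat fixed rewards and use variances of value functions in the analysis. Their bound is stated in terms of an eluder dimension \citep{russo} of the squared Hellinger distances, which are not linear in the parameter. Lemma~\ref{lem:width} bounds the required sum directly for linear mixtures, and it is the step that we have not found in the literature. Lemma~\ref{lem:trajectory} is a form of the known subadditivity of the Hellinger distance (\citealp{jayram}; \citealp[Lemma~A.13]{foster21}; \citealp[Lemma~D.2]{foster24}), of which we include a short proof.

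\section{Problem Setup}\label{sec:setup}

\textbf{Episodic Adversarial MDPs.}~~There are $S$ states, $A$ actions, and $K\ge2$ episodes of $H$ stages, with unknown transition $\PP=\{\PP_h\}_{h\in[H]}$. Before episode $k$, the environment picks an initial state $s_{k,1}$ and rewards $r_{k,h}(s,a)\in[0,1]$, possibly depending on the past. The learner sees $s_{k,1}$, as \textsf{OOPE} does, and picks a Markov policy $\pi_k$. It then observes $a_{k,h}\sim\pi_{k,h}(\cdot|s_{k,h})$ and $s_{k,h+1}\sim\PP_h(\cdot|s_{k,h},a_{k,h})$ for $h\in[H]$, and finally all of $r_k$. We write $\E_k$ for the expectation given everything determined before the first action of episode $k$.

\begin{definition}[Linear Mixture MDPs]\label{def:mixture}
Known features $\phi(s'|s,a)\in\R^d$ define $\PP_\theta(s'|s,a)=\inner{\phi(s'|s,a)}{\theta}$. We assume that $\PP_h=\PP_{\theta_h^*}$ with $\norm{\theta_h^*}_2\le B$, and that $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ has Euclidean norm at most $1$ whenever $V$ takes values in $[0,1]$.
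\end{definition}

Taking $V\equiv1$ shows that $B\ge1$. Every $\theta_h^*$ lies in the known compact convex set
\[
\Theta=\{\theta:\norm{\theta}_2\le B,\ \PP_\theta(\cdot|s,a)\text{ is a distribution for all }(s,a)\}.
\]

\textbf{Occupancy Measure.}~~Given an initial state, let $q_h^{\PP',\pi}(s,a,s')$ be the probability that $(s_h,a_h,s_{h+1})=(s,a,s')$ under transition $\PP'$ and policy $\pi$. Thus $q^{\PP',\pi}$ is a vector with $HS^2A$ entries and total mass $H$. Put $q_k=q^{\PP,\pi_k}$ and $q_k^c=q^{\PP,\pi_k^c}$, both started at $s_{k,1}$. Viewing $r_k$ as a vector that is constant in $s'$, we have $\DReg(\pi^c_{1:K})=\sumk\inner{q_k^c-q_k}{r_k}$.

\textbf{Non-stationarity Measure.}~~The path length is $\Pb=\sum_{k=2}^K\norm{q_k^c-q_{k-1}^c}_1$.

\section{The Proposed Algorithm}\label{sec:algorithm}

We first locate the difficulty in the existing proof and then describe how to avoid it.

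\subsection{Analysis of the Existing Method}

Suppose that the learner selects an occupancy measure $\qh_k$ of some plausible transition and plays the corresponding policy. Then
\begin{equation}\label{eq:decomposition}
\DReg(\pi^c_{1:K})=\underbrace{\sumk\inner{q_k^c-\qh_k}{r_k}}_{\texttt{optimization-regret}}+\underbrace{\sumk\inner{\qh_k-q_k}{r_k}}_{\texttt{approximation-error}}.
\end{equation}
The first term is a problem of online linear optimization.

\textbf{Key Difficulties.}~~The second term is at most $\sum_k\norm{\qh_k-q_k}_1$, but earlier bounds on this sum grow polynomially with $S$. \citet{source} therefore estimate the transition only along optimistic value functions. Bounding each of the $H$ one-step errors by the range of these functions would lose a factor $\sqrt H$. To recover it, they estimate the variances of the value functions, bound the errors of those estimates, and control the total estimated variance.

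\subsection{Our Method: Learning the Occupancy Measure}

We bound $\sum_k\norm{\qh_k-q_k}_1$ directly, measuring one-step errors in Hellinger distance. Along a trajectory these errors add in squares, which supplies the factor $\sqrt H$.

\subsubsection{Occupancy-measure-based Optimization}

Given nonempty compact convex sets $\cC_{k,h}\subseteq\Theta$, let $\Delta_k$ consist of the vectors $q\ge0$ that satisfy, for all $s,a,h$,
\begin{align*}
\textbf{(C1)}\quad&\sum_{a',s'}q_1(s,a',s')=\mathbf 1\{s=s_{k,1}\},\qquad\sum_{a',s'}q_h(s,a',s')=\sum_{s',a'}q_{h-1}(s',a',s)\quad(h\ge2);\\
\textbf{(C2)}\quad&q_h(s,a,\cdot)\in\{t\,\PP_\theta(\cdot|s,a):t\in[0,1],\ \theta\in\cC_{k,h}\}.
\end{align*}
The set in (C2) is the convex hull of the origin and a compact convex set, so $\Delta_k$ is compact and convex. It contains all occupancy measures from $s_{k,1}$ of transitions with parameters in the sets $\cC_{k,h}$. Conversely, let $q\in\Delta_k$. Define $\pi^q_h(a|s)\propto\sum_{s'}q_h(s,a,s')$, taken uniform at states of mass zero. Define $\widehat\PP_h(\cdot|s,a)=\PP_\theta(\cdot|s,a)$, where $\theta\in\cC_{k,h}$ is given by (C2) and may depend on $(s,a)$. Induction on $h$ with (C1) gives $q=q^{\widehat\PP,\pi^q}$.

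We run $N$ base-learners with step sizes $\eta_1,\dots,\eta_N$. Let $\alpha=1/(S^2A)$ and $\Dp(x\|y)=\inner{x}{\log(x/y)}-\norm{x}_1+\norm{y}_1$. Base-learner $i$ starts from the constant vector $y_1^i=\alpha$ and computes
\begin{equation}\label{eq:base}
\qh_k^i=\operatorname*{arg\,min}_{q\in\Delta_k}\Dp(q+\alpha\,\|\,y_k^i),\qquad y_{k+1}^i=(\qh_k^i+\alpha)\,e^{\eta_ir_k}.
\end{equation}
Hedge combines the results into a point of $\Delta_k$:
\begin{equation}\label{eq:meta}
\qh_k=\sum_{i=1}^Np_k^i\qh_k^i,\qquad p_k^i\propto\exp\Big(\varepsilon\sum_{j<k}\inner{\qh_j^i}{r_j}\Big),\qquad\sum_{i=1}^Np_k^i=1.
\end{equation}

\begin{lemma}\label{lem:optimization}
Let $N=\lceil\log_2K\rceil+1$, $\eta_i=2^{1-i}$, $\varepsilon=\sqrt{8\log N/(H^2K)}$ and $L=1+\log(1+S^2A)$. If $\theta_h^*\in\cC_{k,h}$ for all $k,h$, then every comparator sequence satisfies
\[
\sumk\inner{q_k^c-\qh_k}{r_k}\le6\sqrt{LHK(H+\Pb)}+H\sqrt{K\log N}.
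\]
\end{lemma}

\begin{remark}
\textsf{OOPE} instead requires every entry of $q$ to exceed a positive threshold. Taken literally, this contradicts (C1) when $S\ge2$, so some adjustment is needed. Its analysis also assumes that the occupancy measure of the uniform policy has entries at least $1/(HK)$. The shift in \eqref{eq:base} avoids both issues.
\end{remark}

\subsubsection{Likelihood-based Confidence Sets}

The likelihood of the stage-$h$ data before episode $k$ is $\cL_{k,h}(\theta)=\prod_{j<k}\PP_\theta(s_{j,h+1}|s_{j,h},a_{j,h})$. Starting from $\cC_{0,h}=\Theta$, we discard the parameters whose likelihood is too small:
\begin{equation}\label{eq:confidence}
\cC_{k,h}=\Big\{\theta\in\cC_{k-1,h}:\ \cL_{k,h}(\theta)\ge e^{-\beta}\max_{\theta'\in\cC_{k-1,h}}\cL_{k,h}(\theta')\Big\}.
\end{equation}
These sets are nonempty, compact and nested. They are convex because $\cL_{k,h}$ is log-concave on $\Theta$. Algorithm~\ref{alg:main} collects the steps.

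\begin{algorithm}[t]
\caption{Occupancy-measure optimization with likelihood confidence sets}
\label{alg:main}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Compute the sets $\cC_{k,h}$ by \eqref{eq:confidence}, observe $s_{k,1}$, and form $\Delta_k$.
\STATE Compute $\qh_k^1,\dots,\qh_k^N$ by \eqref{eq:base} and $\qh_k$ by \eqref{eq:meta}.
\STATE Play $\pi_k=\pi^{\qh_k}$, and observe the trajectory and $r_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:approximation}
Let $\delta\in(0,1)$, $\beta=4d\log K+2\log(8H/\delta)$ and $\iota=\log(1+4B^2K^2)$. With probability at least $1-\delta$, we have $\theta_h^*\in\cC_{k,h}$ for all $k,h$, and
\[
\sumk\norm{\qh_k-q_k}_1\le72\sqrt{d\beta\iota H^3K}.
\]
\end{lemma}

\section{Theoretical Guarantees}\label{sec:guarantees}

\subsection{Dynamic Regret Upper Bound}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:main} with the parameters of Lemmas~\ref{lem:optimization} and~\ref{lem:approximation}, none of which depends on $\Pb$. With probability at least $1-\delta$, simultaneously for all comparator sequences,
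\begin{align*}
\DReg(\pi^c_{1:K})&\le72\sqrt{d\beta\iota H^3K}+6\sqrt{LHK(H+\Pb)}+H\sqrt{K\log N}\\
&=\Ot\Big(d\sqrt{H^3K}+\sqrt{HK(H+\Pb)}\Big).
\end{align*}
\end{theorem}

\begin{remark}\label{rem:compare}
This is the guarantee of Theorem~1 of \citet{source}. Their proof has an additional term $\sqrt{dH^4K}$, absorbed by assuming $d\ge H$. Their Lemma~7 also contributes $\Ot(d^{5/2}H^{5/2}+d^2H^3)$, which is of lower order for large $K$. Neither term appears here.
\end{remark}

\subsection{Proof Overview}

Lemma~\ref{lem:optimization} is a mirror descent calculation. Lemma~\ref{lem:approximation} has three steps.
\begin{itemize}
\item \emph{Past data.} Every parameter in $\cC_{k,h}$ has total squared Hellinger error at most $2\beta=\Ot(d)$ on the state-action pairs already visited (Lemma~\ref{lem:likelihood}).
\item \emph{New data.} The largest squared Hellinger errors at the newly visited pairs sum to $\Ot(d^2)$ per stage (Lemma~\ref{lem:width}).
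\item \emph{Trajectories.} The error $\norm{\qh_k-q_k}_1$ is at most $8H$ times the square root of the expected sum of these errors in episode $k$ (Lemma~\ref{lem:trajectory}).
\end{itemize}
Cauchy--Schwarz then gives a total of $\Ot(H\sqrt{K\cdot Hd^2})$.

\section{Conclusion and Future Work}\label{sec:conclusion}

The near-optimal dynamic regret for adversarial linear mixture MDPs follows from the occupancy-measure method alone, once the transition is learned by likelihood. Each optimization in Algorithm~\ref{alg:main} is a convex program, which we assume to be solved exactly. As with \textsf{OOPE}, its size grows with $S$. In addition, the sets \eqref{eq:confidence} keep all past transitions, whereas an ellipsoid needs only $O(d^2)$ numbers. Finding an equally short proof for a learner with smaller memory is a natural next question.

\appendix

\section{Proof of Lemma~\ref{lem:optimization}}\label{app:one}

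\begin{proof}
\textbf{Base-regret.}~~Fix $i$ and write $\eta=\eta_i$, $y_k=y_k^i$, $x_k=\qh_k^i+\alpha$ and $u_k=q_k^c+\alpha$. Both $x_k$ and $u_k$ have mass $2H$. Since $e^t\le1+t+t^2$ on $[0,1]$,
\[
\Dp(u_k\|x_k)-\Dp(u_k\|y_{k+1})=\eta\inner{u_k}{r_k}-\inner{x_k}{e^{\eta r_k}-1}\ge\eta\inner{q_k^c-\qh_k^i}{r_k}-2\eta^2H.
\]
By hypothesis $q_k^c\in\Delta_k$, so the projection inequality (Lemma~\ref{lem:tools}(a)) gives $\Dp(u_k\|x_k)\le\Dp(u_k\|y_k)$. With $\ell_k=\log(y_k/\alpha)$, it follows that
\[
\eta\inner{q_k^c-\qh_k^i}{r_k}\le2\eta^2H+\inner{u_k}{\ell_{k+1}-\ell_k}+\norm{y_k}_1-\norm{y_{k+1}}_1.
\]
The entries of $y_k$ lie in $[\alpha,e(1+\alpha)]$, so those of $\ell_k$ lie in $[0,L]$. Also $\ell_1=0$ and $\norm{y_1}_1\le\norm{y_{K+1}}_1$. Summation by parts yields
\[
\sumk\inner{q_k^c-\qh_k^i}{r_k}\le2\eta HK+\frac1\eta\Big(\inner{u_K}{\ell_{K+1}}+\sum_{k=2}^K\inner{u_{k-1}-u_k}{\ell_k}\Big)\le2\eta HK+\frac{2L(H+\Pb)}{\eta}.
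\]
Let $\eta^*=\sqrt{L(H+\Pb)/(HK)}$, which is at least $\eta_N$. If $\eta^*\le1$, some $\eta_i$ lies in $[\eta^*/2,\eta^*]$, and its regret is at most $6\eta^*HK=6\sqrt{LHK(H+\Pb)}$. If $\eta^*>1$, the same bound holds because the regret never exceeds $HK$.

\textbf{Meta-regret.}~~The gains $\inner{\qh_k^i}{r_k}$ lie in $[0,H]$, so the Hedge bound (Lemma~\ref{lem:tools}(b)) gives $\sum_k\inner{\qh_k^i-\qh_k}{r_k}\le H\sqrt{K\log N}$ for every $i$. Adding the two bounds proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:approximation}}\label{app:two}

\subsection{Main Proof}

Define the error of $\theta$ at the visited pair, and the width of the confidence set there, by
\[
D_{k,h}(\theta)=\Hel\big(\PP_\theta(\cdot|s_{k,h},a_{k,h}),\PP_h(\cdot|s_{k,h},a_{k,h})\big),\qquad w_{k,h}=\max_{\theta\in\cC_{k,h}}D_{k,h}(\theta)\in[0,2].
\]
We use three lemmas, proved in Appendix~\ref{app:aux}.

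\begin{lemma}\label{lem:likelihood}
With probability at least $1-\delta/2$, for all $k,h$ we have $\theta_h^*\in\cC_{k,h}$ and $\sum_{j<k}D_{j,h}(\theta)\le2\beta$ for every $\theta\in\cC_{k,h}$.
\end{lemma}

\begin{lemma}\label{lem:width}
On the event of Lemma~\ref{lem:likelihood}, $\sumk w_{k,h}\le39d\beta\iota$ for every $h$.
\end{lemma}

\begin{lemma}\label{lem:trajectory}
For any initial state, policy $\pi$ and transition $\widehat\PP$,
\[
\norm{q^{\widehat\PP,\pi}-q^{\PP,\pi}}_1\le8H\sqrt W,\qquad\text{where}\quad W=\E_{\PP,\pi}\sumh\Hel\big(\widehat\PP_h(\cdot|s_h,a_h),\PP_h(\cdot|s_h,a_h)\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approximation}]
Since $e^{-t/2}\le1-t/4$ on $[0,2]$, we have $\E_ke^{-w_{k,h}/2}\le e^{-\E_kw_{k,h}/4}$. Hence $\exp\sum_k(\E_kw_{k,h}/4-w_{k,h}/2)$ has mean at most $1$. Apply Markov's inequality with failure probability $\delta/(2H)$ for each $h$, and intersect with the event of Lemma~\ref{lem:likelihood}. By Lemma~\ref{lem:width}, with probability at least $1-\delta$,
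\[
\sumk\E_kw_{k,h}\le2\sumk w_{k,h}+4\log(2H/\delta)\le80d\beta\iota\qquad\text{for all }h.
\]
As $\qh_k\in\Delta_k$, we have $\qh_k=q^{\widehat\PP,\pi_k}$ for a transition $\widehat\PP$, fixed before the episode, each of whose stage-$h$ rows comes from a parameter in $\cC_{k,h}$. Lemma~\ref{lem:trajectory} and Cauchy--Schwarz therefore give
\[
\sumk\norm{\qh_k-q_k}_1\le8H\sumk\Big(\sumh\E_kw_{k,h}\Big)^{1/2}\le8H\sqrt{80d\beta\iota HK}\le72\sqrt{d\beta\iota H^3K}.\qedhere
\]
\end{proof}

\subsection{Proofs of Auxiliary Lemmas}\label{app:aux}

In the first two proofs we fix $h$ and omit it from $\cC$, $\cL$, $D$, $w$ and $\theta^*$. We write $\nu_k^\theta=\PP_\theta(\cdot|s_{k,h},a_{k,h})$ and $\nu_k=\nu_k^{\theta^*}$.

\subsubsection{Proof of Lemma~\ref{lem:likelihood}}

\begin{proof}
For $\theta\in\Theta$, put $\rho_j(\theta)=\inner{\sqrt{\nu_j^\theta}}{\sqrt{\nu_j}}=1-D_j(\theta)/2$ and
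\[
M_k(\theta)=\prod_{j<k}\sqrt{\frac{\nu_j^\theta(s_{j,h+1})}{\nu_j(s_{j,h+1})}}\;e^{1-\rho_j(\theta)}.
\]
The denominators are almost surely positive. Given the history up to $a_{j,h}$, the $j$th factor has mean $\rho_je^{1-\rho_j}\le1$. Let $\mu$ be the uniform distribution on $\Theta$ within its affine hull. Then $\int M_k\,d\mu$ is a nonnegative supermartingale starting at $1$. By Ville's inequality (Lemma~\ref{lem:tools}(c)), with probability at least $1-\delta/(2H)$ it never exceeds $2H/\delta$. We work on this event.

Fix $\theta\in\Theta$ and let $\gamma=K^{-2}$. The set $(1-\gamma)\theta+\gamma\Theta$ lies in $\Theta$ and has $\mu$-measure at least $\gamma^d$. By linearity and $\sqrt{a+b}\le\sqrt a+\sqrt b$, each of its points $\theta'$ satisfies
\[
\nu_j^{\theta'}\ge(1-\gamma)\nu_j^\theta,\qquad\rho_j(\theta')\le\rho_j(\theta)+\sqrt\gamma.
\]
For $k\le K$ this gives $M_k(\theta')\ge(1-\gamma)^{K/2}e^{-1}M_k(\theta)\ge M_k(\theta)/4$. Integrating over $\theta'$ shows that $M_k(\theta)\le8HK^{2d}/\delta=e^{\beta/2}$. After squaring, this reads
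\[
\cL_k(\theta)\exp\Big(\sum_{j<k}D_j(\theta)\Big)\le e^\beta\cL_k(\theta^*)\qquad\text{for all }\theta\in\Theta,\ k\in[K].
\]
In particular $\cL_k(\theta^*)\ge e^{-\beta}\max_\Theta\cL_k$, so \eqref{eq:confidence} never discards $\theta^*$. Every $\theta\in\cC_k$ then has $\cL_k(\theta)\ge e^{-\beta}\cL_k(\theta^*)$, and the display gives $\sum_{j<k}D_j(\theta)\le2\beta$. A union bound over $h$ completes the proof.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:width}}

\begin{proof}
Let $I=\{k:w_k\ge1/K\}$. The other episodes contribute at most $1$ to the sum.

\textbf{Linearization.}~~For $k\in I$, let $\theta_k\in\cC_k$ attain $w_k$. With the convention $0/0=0$, set
\[
g_k=\frac{\sqrt{\nu_k^{\theta_k}}-\sqrt{\nu_k}}{\sqrt{\nu_k^{\theta_k}}+\sqrt{\nu_k}},\qquad z_k=\frac{\phi_{g_k}(s_{k,h},a_{k,h})}{\sqrt{w_k}},\qquad\text{so that}\quad\inner{z_k}{\theta-\theta^*}=\frac{\inner{g_k}{\nu_k^\theta-\nu_k}}{\sqrt{w_k}}.
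\]
Then $|g_k|\le1$ and $\norm{g_k\sqrt{\nu_k}}_2\le\sqrt{w_k}$. Applying Definition~\ref{def:mixture} to the positive and negative parts of $g_k$ gives $\norm{z_k}_2^2\le4K$. We claim that
\begin{equation}\label{eq:linearization}
\inner{z_k}{\theta_k-\theta^*}^2=w_k,\qquad\inner{z_k}{\theta-\theta^*}^2\le9D_k(\theta)\quad\text{for all }\theta\in\cC_k.
\end{equation}
The equality holds because $\inner{g_k}{\nu_k^{\theta_k}-\nu_k}=w_k$. For the inequality, let $f=\sqrt{\nu_k^\theta}-\sqrt{\nu_k}$. Then $\nu_k^\theta-\nu_k=f^2+2f\sqrt{\nu_k}$ and $\norm{f}_2^2=D_k(\theta)\le w_k$, so
\[
|\inner{g_k}{\nu_k^\theta-\nu_k}|\le\norm{f}_2^2+2\norm{f}_2\norm{g_k\sqrt{\nu_k}}_2\le3\sqrt{w_kD_k(\theta)}.
\]

\textbf{Summation.}~~Let $\Lambda_k=B^{-2}\mathrm{Id}+\sum_{j\in I,\,j<k}z_jz_j^\top$. The confidence sets are nested, so $\theta_k\in\cC_j$ for all $j<k$. Hence \eqref{eq:linearization}, Lemma~\ref{lem:likelihood} and $\beta\ge4$ give
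\[
\norm{\theta_k-\theta^*}_{\Lambda_k}^2\le4+9\sum_{j<k}D_j(\theta_k)\le19\beta.
\]
By Cauchy--Schwarz and $w_k\le2$, we get $w_k=\inner{z_k}{\theta_k-\theta^*}^2\le19\beta\min\{1,\norm{z_k}^2_{\Lambda_k^{-1}}\}$. The elliptical potential lemma (Lemma~\ref{lem:tools}(d)) now yields $\sum_kw_k\le1+38d\beta\iota\le39d\beta\iota$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:trajectory}}

\begin{proof}
Draw a trajectory under $(\PP,\pi)$, and let $D_h$ be the $h$th summand in the definition of $W$. Put
\[
\xi_h=1-\sqrt{\frac{\widehat\PP_h(s_{h+1}|s_h,a_h)}{\PP_h(s_{h+1}|s_h,a_h)}},\qquad R=\prod_{h=1}^H(1-\xi_h)^2.
\]
The policy cancels in the likelihood ratio of the two trajectory laws, so this ratio is $R$, and their total variation distance is $\mathrm{TV}=\E\max\{1-R,0\}$. We have
\[
\max\{1-R,0\}\le2\Big|\sum_h\xi_h\Big|+4\sum_h\xi_h^2.
\]
Indeed, if some $\xi_h>1/2$, the right side exceeds $1$. Otherwise, use $1-R\le-\log R$ and $-\log(1-t)\le t+t^2$ for $t\le1/2$.

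Given the trajectory up to $a_h$, the variable $\xi_h$ has mean $D_h/2$ and second moment at most $D_h$. The martingale differences $\xi_h-D_h/2$ are orthogonal, so their sum has second moment at most $W$. Thus $\E|\sum_h\xi_h|\le\sqrt W+W/2$, and
\[
\mathrm{TV}\le\min\{1,\,2\sqrt W+5W\}\le4\sqrt W.
\]
Each of the $H$ layers of an occupancy measure is a marginal of the trajectory law, so it contributes at most $2\,\mathrm{TV}$ to the $\ell_1$ distance.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
Work on the event of Lemma~\ref{lem:approximation}, which does not involve the comparator. Lemma~\ref{lem:optimization} bounds the first term of \eqref{eq:decomposition}. The second term is at most $\sum_k\norm{\qh_k-q_k}_1$, which Lemma~\ref{lem:approximation} bounds.
\end{proof}

\section{Supporting Lemmas}

These are the only outside results used for Theorem~\ref{thm:main}.

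\begin{lemma}\label{lem:tools}
The following statements hold.
\begin{enumerate}
\item[(a)] \citep[Lemma~11.3]{cbl} Let $y$ be a positive vector and $\mathcal X$ a compact convex set of positive vectors. If $x$ minimizes $\Dp(\cdot\|y)$ over $\mathcal X$, then $\Dp(u\|x)\le\Dp(u\|y)$ for all $u\in\mathcal X$.
\item[(b)] \citep[Theorem~2.2]{cbl} For $N$ experts, $K$ rounds and gains in $[0,H]$, Hedge with rate $\varepsilon$ has regret at most $(\log N)/\varepsilon+\varepsilon H^2K/8$.
\item[(c)] (Ville's inequality) A nonnegative supermartingale with $M_1=1$ satisfies $\Pr(\sup_kM_k\ge t)\le1/t$ for all $t>0$.
\item[(d)] \citep[Lemma~11]{abbasi} Let $z_1,\dots,z_n\in\R^d$ have Euclidean norm at most $Z$, and let $\Lambda_k=\lambda\,\mathrm{Id}+\sum_{j<k}z_jz_j^\top$ with $\lambda>0$. Then $\sum_{k=1}^n\min\{1,\norm{z_k}^2_{\Lambda_k^{-1}}\}\le2d\log(1+nZ^2/(d\lambda))$.
\end{enumerate}
\end{lemma}

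\section{The Confidence Sets of \textsf{OOPE}}\label{app:original}

This appendix is not needed for Theorem~\ref{thm:main}. It keeps the estimator of \citet[Algorithm~2]{source} and recovers its guarantee. The coverage argument is that of \citet{zhou}. In place of the two variance lemmas in Table~\ref{tab:comparison}, we telescope squared values, a device found in \citet{mvp} and recently in \citet{goo} and \citet{schlisselberg}.

\textbf{The Estimator.}~~Let $\lambda=B^{-2}$ and
\[
\mathrm{rad}_k(\sigma,R)=8\sigma\sqrt{d\log(1+kR^2/(d\lambda))\log(4k^2H/\delta)}+4R\log(4k^2H/\delta)+1.
\]
The three radii are $\hat\beta=\mathrm{rad}_k(1,\sqrt d)$, $\bar\beta=\mathrm{rad}_k(\sqrt d,\sqrt d)$ and $\tilde\beta=\mathrm{rad}_k(H^2,H^2)$. Write $[\cdot]_{[a,b]}$ for clipping to $[a,b]$. Set $V_{k,H+1}=0$ and
\[
Q_{k,h}=\Big[r_{k,h}+\max_{\theta\in\cC_{k,h}}\inner{\theta}{\phi_{V_{k,h+1}}}\Big]_{[0,H]},\qquad V_{k,h}(s)=\E_{a\sim\pi_{k,h}(\cdot|s)}Q_{k,h}(s,a).
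\]
From now on we omit the indices $(k,h)$ and evaluate functions at $(s_{k,h},a_{k,h})$. Write $V=V_{k,h+1}$ and $s'=s_{k,h+1}$. Let $(\hat\theta,\hat\Sigma)$ be the ridge estimate and regularized Gram matrix of the earlier stage-$h$ samples $(\phi_V/\bar\sigma,V(s')/\bar\sigma)$. Let $(\tilde\theta,\tilde\Sigma)$ be those of the samples $(\phi_{V^2},V(s')^2)$. The weights and confidence sets are given by
\begin{gather*}
\bar v=[\inner{\phi_{V^2}}{\tilde\theta}]_{[0,H^2]}-[\inner{\phi_V}{\hat\theta}]_{[0,H]}^2,\\
E=\min\{H^2,2H\bar\beta\norm{\phi_V}_{\hat\Sigma^{-1}}\}+\min\{H^2,\tilde\beta\norm{\phi_{V^2}}_{\tilde\Sigma^{-1}}\},\\
\bar\sigma^2=\max\{H^2/d,\ \bar v+E\},\qquad\cC_{k,h}=\{\theta:\norm{\theta-\hat\theta}_{\hat\Sigma}\le\hat\beta\}.
\end{gather*}
In (C2) we admit only rows that are distributions. Should no such row exist for some $(s,a,h)$, the learner plays arbitrarily from then on.

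We need one further result, the Bernstein-type inequality of \citet[Theorem~4.1]{zhou}. Consider ridge regression with regularization $\lambda$, true parameter $\theta^*$ of norm at most $B$, and predictable features of norm at most $R$. Suppose the noise is a martingale difference sequence bounded by $R$, with conditional variance at most $\sigma^2$. Then, with probability at least $1-\delta/H$, for all $k$ the estimate from the first $k-1$ samples is within $\mathrm{rad}_k(\sigma,R)$ of $\theta^*$ in the norm of its regularized Gram matrix.

\begin{proposition}
With these confidence sets, Algorithm~\ref{alg:main} satisfies, with probability at least $1-5\delta$ and for all comparator sequences,
\[
\DReg(\pi^c_{1:K})\le\Ot\Big(d\sqrt{H^3K}+\sqrt{dH^4K}+d^{5/2}H^2+\sqrt{HK(H+\Pb)}\Big).
\]
\end{proposition}

By Remark~\ref{rem:compare}, this is no larger than the bound given by the original analysis.

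\begin{proof}
\textbf{Coverage.}~~Let $v$ be the conditional variance of $V(s')$. Two applications of the Bernstein-type inequality per stage give $\norm{\hat\theta-\theta_h^*}_{\hat\Sigma}\le\bar\beta$ and $\norm{\tilde\theta-\theta_h^*}_{\tilde\Sigma}\le\tilde\beta$. By Cauchy--Schwarz $|\bar v-v|\le E$, so
\begin{equation}\label{eq:variance}
v\le\bar\sigma^2\le H^2/d+v+2E.
\end{equation}
Apply the inequality a third time, with $\sigma=1$, to the weighted regression with its noise multiplied by $\mathbf 1\{v\le\bar\sigma^2\}$. By \eqref{eq:variance} these indicators all equal $1$. Thus $\theta_h^*\in\cC_{k,h}$ for all $k,h$ with probability at least $1-3\delta$, and the proof of Lemma~\ref{lem:optimization} applies unchanged.

\textbf{Telescoping.}~~Let $b=\min\{H,2\hat\beta\norm{\phi_V}_{\hat\Sigma^{-1}}\}$, and let $\PP_hV$ be the conditional mean of $V(s')$. Coverage gives $Q\le r+\PP_hV+b$, whichever pair is visited. The transition of $\qh_k$ takes its rows from $\cC_{k,h}$, so backward induction gives $\inner{\qh_k}{r_k}\le V_{k,1}(s_{k,1})$. Telescoping the values and their squares along the episode, with Jensen's inequality over the action, yields
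\[
\inner{\qh_k-q_k}{r_k}\le\E_k\sum_hb,\qquad\E_k\sum_hv\le\E_k\sum_h\big(Q^2-(\PP_hV)^2\big)\le2H\,\E_k\sum_h(1+b).
\]
Put $X=\sum_{k,h}b$ and $Y=\sum_{k,h}\bar\sigma^2$, and let $\lesssim$ hide logarithmic factors. In each episode $\sum_hb\le H^2$ and $\sum_hv\le H^3$. By Azuma's inequality, outside a further event of probability $2\delta$,
\[
\sumk\inner{\qh_k-q_k}{r_k}\lesssim X+H^2\sqrt K,\qquad\sum_{k,h}v\lesssim H^2K+HX+H^3\sqrt K.
\]

\textbf{Summation.}~~We have $\bar\beta\bar\sigma\ge\hat\beta\bar\sigma\ge H$ and $\tilde\beta\ge H^2$. With $m=\min\{1,\norm{\phi_V/\bar\sigma}_{\hat\Sigma^{-1}}\}$, it follows that $b\le2\hat\beta\bar\sigma m$ and $E\le2H\bar\beta\bar\sigma m+\tilde\beta\min\{1,\norm{\phi_{V^2}}_{\tilde\Sigma^{-1}}\}$. Cauchy--Schwarz and Lemma~\ref{lem:tools}(d) give
\[
X\lesssim d\sqrt{HY},\qquad\sum_{k,h}E\lesssim\sqrt{d^3H^3Y}+dH^3\sqrt K.
\]
Summing \eqref{eq:variance} now gives $Y\lesssim H^3K/d+H^2K+\sqrt{d^3H^3Y}+dH^3\sqrt K$. Since $dH^3\sqrt K\le H^3K/d+d^3H^3$, this implies $Y\lesssim H^3K/d+H^2K+d^3H^3$. Hence $X\lesssim\sqrt{dH^4K}+d\sqrt{H^3K}+d^{5/2}H^2$, and the claim follows from \eqref{eq:decomposition}.
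\end{proof}

\end{document}
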